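\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\UU}{\mathcal U}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}
\newcommand{\mean}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Degree dependence of homogeneous multigrid]{Degree dependence of homogeneous multigrid: lower bounds for HHO methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65N30, 65N55}

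\begin{abstract}
We study the homogeneous multigrid method of Di Pietro, Dong, Kanschat, Matalon, and Rupp for large polynomial degree $p$. The setting is the equal-order hybrid high-order (HHO) method with its classical stabilization, on red refinements of a planar triangulation that satisfies a mild condition. The two injection operators built from the cell unknown have energy norm between $cp/\log p$ and $Cp$. The one built from the higher-order reconstruction has norm at most $C\log p$. With alternating pointwise Gauss--Seidel sweeps in the Legendre basis, in any ordering, the first two make the two-level method diverge unless at least $cp/\log^3p$ sweeps are used. With the third and $n$ sweeps, its contraction number is at least $1-Cn\log^2p/p$. For all three, degree-independent spectral bounds for the standard or variable V-cycle require at least $cp/\log^3p$ sweeps on each fixed level as $p\to\infty$.
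\\[1ex]\noindent\textsc{Keywords.} Homogeneous multigrid, hybrid high-order methods, injection operators, polynomial degree, lower bounds.
\end{abstract}
\maketitle

\section{Introduction}

Fast solvers for high-order discretizations should be insensitive both to the mesh size and to the polynomial degree $p$. This work shows how far a recent multigrid method for hybrid discretizations is from the second goal.

Hybrid high-order (HHO) methods \cite{DEL14,DD20} have unknowns in cells and on faces, and static condensation leaves a system for the face unknowns alone. A multigrid method for this system is called homogeneous if it uses the same discretization on every level. Such methods were developed for hybridizable discontinuous Galerkin schemes in \cite{LRK20} and for HHO in \cite{DHM21}. Di Pietro, Dong, Kanschat, Matalon, and Rupp \cite{DDKMR24} proved mesh-independent bounds for the HHO V-cycle, using the frameworks of \cite{BPX91,DGTZ07}. Badia and Manyer \cite{BM26} have since treated a mixed-order scheme on agglomerated polytopal meshes. Neither analysis tracks the degree.

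The experiments in \cite[Sect.~8]{DDKMR24} show that the degree matters, and that its effect depends on the injection operator. Three operators are compared there for $p\le3$, with pointwise Gauss--Seidel smoothing in the Legendre basis. The operators $I^1$ and $I^2$ use traces of the cell unknown, and some cycles which converge with them for $p=1$ fail for $p=3$. The operator $I^3$ uses the higher-order reconstruction instead, and its two-dimensional iteration counts hardly change with $p$. This raises two questions. Does the reconstruction gain more than a constant? And can the convergence theorems of \cite{DDKMR24} be made uniform in $p$ for one of the three operators?

In this paper, we answer the first question positively. For the smoother of those experiments, we answer the second negatively. The energy norms of $I^1$ and $I^2$ are of order $p$ up to one logarithm, whereas that of $I^3$ is $O(\log p)$ (Theorem~\ref{TH:norms}). Unless the number of sweeps grows almost linearly in $p$, the two-level method diverges with $I^1$ and $I^2$ and stagnates with $I^3$. Corresponding bounds hold on deeper hierarchies (Theorems~\ref{TH:div} and~\ref{TH:stall}, Corollary~\ref{COR:sweeps}). All lower bounds come from one explicit function: the polynomial on a single face which represents a derivative of order about $\log^2p$ at an endpoint. It varies on a scale close to $p^{-2}$, but its HHO energy is only of the size of its squared $L^2$-norm.

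We know of no earlier lower bounds in $p$ for these operators or cycles. Oswald \cite{Osw97} studied the growth of nonconforming prolongations with the number of levels, and Wong \cite{Won26} constructed cell-centered V-cycles which diverge as levels are added. Here two levels suffice. Sufficient, degree-dependent numbers of smoothing steps are known for discontinuous Galerkin methods \cite{ASV15}. For HHO, degree-explicit error estimates are given in \cite{ADR17,DE24}, and eigenvalue bounds by Badia, Droniou, and Yemm \cite{BDY21}. The latter leave a degree-independent coercivity estimate for the classical stabilization open \cite[Sect.~3.2.1]{BDY21}. We need such an estimate on triangles and prove it in Lemma~\ref{LEM:local}.

Our results concern two space dimensions, red refinement, and the equal-order scheme with stabilization weight $h_F^{-1}$. They are asymptotic in $p$ and do not locate the thresholds observed at $p\le3$.

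Sections~\ref{SEC:problem} and~\ref{SEC:hho} fix the setting. Section~\ref{SEC:results} recalls the algorithm and states the main results. Section~\ref{SEC:local} collects degree-explicit properties of HHO. They are applied to the injection operators in Section~\ref{SEC:injection} and to the multigrid method in Section~\ref{SEC:mg}.

\section{Problem formulation and notation}\label{SEC:problem}

We consider the Poisson equation with homogeneous Dirichlet conditions on a polygon $\Omega\subset\mathbb R^2$. Let $\mesh_0$ be a conforming triangulation, and let $\mesh_\ell$ arise from $\mesh_{\ell-1}$ by red refinement, that is, by cutting each triangle along its three midlines. We assume that $\mesh_0$ has the following property.
\begin{equation}\tag{T}\label{EQ:T}
\parbox{0.84\textwidth}{Some triangle $T$ without boundary faces has a shortest face $F$ such that, in the other triangle $T^-$ containing $F$, the angle opposite $F$ is acute.}
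\end{equation}

\begin{remark}[The mesh condition]
The red refinement of any triangulation satisfies \eqref{EQ:T}. Indeed, let $T$ be a central child. Then $T^-$ is its reflection through the midpoint of $F$, and an angle opposite a shortest face is acute. In particular, every $\mesh_\ell$ satisfies \eqref{EQ:T}.
\end{remark}

Throughout, $p\ge p_0$. The threshold $p_0$, the positive constants $c,C$, and the constants hidden in $\lesssim$ and $\simeq$ depend only on $\mesh_0$. Limits and $o(\cdot)$ refer to $p\to\infty$. We write $(\cdot,\cdot)_X$ and $\|\cdot\|_X$ for the $L^2(X)$-product and norm; the product is extended bilinearly to complex functions. For a face $F$ of length $h_F$, we set
\[
\mean{v}_F=h_F^{-1}\int_Fv,\qquad |v|_F^2=\mean{|v|^2}_F,\qquad |v|_{\partial T}^2=\sum_{F\subset\partial T}|v|_F^2 .
\]
The $L^2$-projection onto $\PP_k(X)$ is $\pi_X^k$, and $\pi_X=\pi_X^p$. The Legendre polynomials are $P_k$, and $L_k(x)=P_k(1-2x)$ is transferred to faces by affine maps.

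\section{The HHO method and its injection operators}\label{SEC:hho}

The space $M_\ell$ consists of the functions on the skeleton of $\mesh_\ell$ which belong to $\PP_p$ on every face and vanish on $\partial\Omega$. Given $u\in\PP_p(T)$ and a facewise polynomial $\mu$ of degree $p$ on $\partial T$, the reconstruction $\theta\in\PP_{p+1}(T)$ has the same mean as $u$ and satisfies
\begin{equation}\label{EQ:theta}
(\nabla\theta,\nabla v)_T=-(u,\Delta v)_T+(\mu,\partial_\nu v)_{\partial T}\qquad\forall v\in\PP_{p+1}(T).
\end{equation}
With the classical stabilization \cite[Ex.~2.7]{DD20}, the condensed local energy is
\begin{equation}\label{EQ:energy}
a_T(\mu)=\min_{u\in\PP_p(T)}\bigl(\|\nabla\theta\|_T^2+|e|_{\partial T}^2\bigr),\qquad e_{|F}=\mu-u-\pi_F(\theta-\pi_T\theta).
\end{equation}
The minimizer is the local solver $\UU\mu$, and we denote its reconstruction by $\Theta\mu$. The scalar product $a_\ell$ on $M_\ell$ is defined by $\|\mu\|_{a_\ell}^2=\sum_{T\in\mesh_\ell}a_T(\mu)$. Since $a_T$ is invariant under similarities, we take triangles to be of unit size in all local arguments.

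The injection operators $I_\ell^i\colon M_{\ell-1}\to M_\ell$ of \cite[Sect.~7]{DDKMR24} are given on an interior face $F$ of $\mesh_\ell$ by
\begin{gather*}
(I^1_\ell\mu)_{|F}=\begin{cases}\mu_{|F}&\text{if $F$ is part of a coarse face},\\(\UU\mu)_{|F}&\text{if $F$ is a midline},\end{cases}\\
(I^2_\ell\mu)_{|F}=\avg{\UU\mu}_F,\qquad (I^3_\ell\mu)_{|F}=\pi_F\avg{\Theta\mu}_F .
\end{gather*}
Here $\UU$ and $\Theta$ act on level $\ell-1$, and $\avg{\cdot}_F$ is the average of the two traces.

\section{Multigrid algorithm and main results}\label{SEC:results}

\subsection{Multigrid algorithm}
Operator norms and adjoints refer to the products $a_\ell$. We use the basis of $M_\ell$ formed by $L_0,\dots,L_p$ on the interior faces, in an arbitrary order. Let $J$ be the error propagation operator of a forward pointwise Gauss--Seidel sweep, so that $J^*$ belongs to the backward sweep. Pre-smoothing consists of $n_\ell\ge1$ alternating sweeps, with error propagation operator $S=\cdots JJ^*J$. Post-smoothing has the operator $S^*$. For $n_\ell=1,2$, these are the cycles tested in \cite{DDKMR24}.

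Let $A_\ell$ be the operator of the condensed system and $I_\ell\in\{I_\ell^1,I_\ell^2,I_\ell^3\}$. The V-cycle $B_\ell$ of \cite[Sect.~4.1]{DDKMR24} is characterized by $B_0A_0=\Id$ and
\begin{equation}\label{EQ:cycle}
B_\ell A_\ell=\Id-S^*S+S^*I_\ell\,(B_{\ell-1}A_{\ell-1})\,I_\ell^*S .
\end{equation}
This operator is self-adjoint and positive definite. The numbers $n_\ell$ are arbitrary, so the standard and the variable V-cycle are both included.

\subsection{Main results}

\begin{theorem}\label{TH:norms}
For all $\ell\ge1$,
\[
\frac p{\log p}\lesssim\|I_\ell^i\|\lesssim p\quad\text{for } i\in\{1,2\},\qquad\text{and}\qquad\|I_\ell^3\|\lesssim\log p .
\]
\end{theorem}

\begin{theorem}\label{TH:div}
With $I_\ell^1$ or $I_\ell^2$, we have for all $\ell\ge1$
\[
\frac{\lambda_{\max}(B_\ell A_\ell)}{\lambda_{\min}(B_{\ell-1}A_{\ell-1})}\ge\frac{c\,p^2}{n_\ell\,(p+4^\ell)\log^3p}-1 .
\]
\end{theorem}

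\begin{theorem}\label{TH:stall}
With $I^3$ on all levels, we have $\lambda_{\max}(B_\ell A_\ell)\le(C\log p)^{2\ell}$ and, for all $\ell\ge1$,
\[
\lambda_{\min}(B_\ell A_\ell)\lesssim\frac{n_\ell\log^2p}{p}\,\max\{1,\lambda_{\max}(B_{\ell-1}A_{\ell-1})\}.
\]
\end{theorem}

The last two theorems immediately give the following.

\begin{corollary}\label{COR:sweeps}
The spectral radius of the two-level iteration $\Id-B_1A_1$ is at least
\[
\frac{c\,p}{n_1\log^3p}-2\quad\text{with $I^1$ or $I^2$},\qquad\text{and}\qquad 1-\frac{Cn_1\log^2p}p\quad\text{with $I^3$}.
\]
Moreover, let $\ell\ge1$ and $p\ge4^\ell$. If, for one of the three operators, the spectra of $B_{\ell-1}A_{\ell-1}$ and $B_\ell A_\ell$ lie in $[\eta_0,\eta_1]$ with $0<\eta_0\le1\le\eta_1$, then
\[
n_\ell\gtrsim\frac{\eta_0}{\eta_1}\,\frac p{\log^3p}.
\]
\end{corollary}

Theorems~4.1 and~4.2 of \cite{DDKMR24} are spectral inclusions of this form. For the present smoother, neither can hold uniformly in $p$ with $o(p/\log^3p)$ sweeps on a fixed level.

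\begin{remark}[Other smoothers]
Theorem~\ref{TH:norms} does not involve the smoother. It shows that the bound on $\|\Id-I_\ell I_\ell^*\|$ in assumption (A2) of \cite{DDKMR24} is at least $cp^2/\log^2p$ for $I^1$ and $I^2$. Consider also any smoothing step whose error propagation operator is self-adjoint with spectrum in $[\sigma,1]$ for a fixed $\sigma\in(0,1)$, such as a sufficiently damped additive patch smoother. Then \eqref{EQ:cycle} gives $\lambda_{\max}(B_1A_1)\ge\sigma^{2n_1}\|I_1\|^2$. With $I^1$ or $I^2$ and fixed $n_1$, the two-level method again diverges for large $p$.
\end{remark}

\section{Degree-explicit properties of HHO}\label{SEC:local}

\subsection{Preliminaries}
We use the standard estimates \cite{Sch98}
\begin{gather*}
|v|_{\partial T}\lesssim(k+1)\|v\|_T,\qquad\|\nabla v\|_T\lesssim k^2\|v\|_T\qquad\forall v\in\PP_k(T),\\
\|v-\pi_T^kv\|_T\lesssim(k+1)^{-1}\|\nabla v\|_T,\qquad |g-\pi_F^kg|_F\lesssim(k+1)^{-1/2}\|g\|_{1/2},
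\end{gather*}
where $\|\cdot\|_{1/2}$ is the norm of $H^{1/2}(F)$.

Given a face $F$ of $T$ and an endpoint of $F$, we \emph{normalize} $T\subset\mathbb C$ by a similarity so that this endpoint is $0$, $F=[0,1]$, and the third vertex $w$ has $\Im w>0$. Points are written as $z=x+wy$. The faces are $F=\{y=0\}$, $G=\{x=0\}$, and $H=\{x+y=1\}$, and $\iint$ denotes integration over $T$ with respect to $dx\,dy$.

Let $\OO_j$ be the orthogonal complement of $\PP_{j-1}(T)$ in $\PP_j(T)$. For a polynomial $g$ of one variable, set
\[
\BB_k[g]=\sum_{i+l=k}\frac{x^iy^l}{(i!\,l!)^2}\int_0^1g(\sigma)\sigma^i(1-\sigma)^l\,d\sigma,\qquad\kappa_{j,k}=(-1)^{j-k}\frac{(j+k+1)!}{(j-k)!},
\]
with $\kappa_{j,k}=0$ for $k>j$. The next lemma collects classical facts.

\begin{lemma}\label{LEM:orth}
For every face $X$ of $T$,
\begin{equation}\label{EQ:iso}
|\psi|_X^2=(2j+2)\iint|\psi|^2\qquad\forall\psi\in\OO_j .
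\end{equation}
Hence restriction is a bijection from $\OO_j$ onto $\PP_j(X)$. The element of $\OO_j$ with the values $g(\sigma)$ at the points $(\sigma,1-\sigma)\in H$, where $g\in\PP_j$, is
\begin{equation}\label{EQ:taylor}
\Psi_j[g]=\sum_{k=0}^j\kappa_{j,k}\BB_k[g].
\end{equation}
\end{lemma}

\begin{proof}
For $X=H$, apply the divergence theorem to $(x,y)|\psi|^2$ and note that $x\partial_x\psi+y\partial_y\psi-j\psi\in\PP_{j-1}$. The other faces follow by affine symmetry, and both spaces have dimension $j+1$. It suffices to check \eqref{EQ:taylor} on the Rodrigues basis $\partial_x^a\partial_y^b[x^ay^b(1-x-y)^j]$, $a+b=j$, of $\OO_j$. Such a polynomial has the trace $(-1)^jj!\,\sigma^a(1-\sigma)^b$. On both sides of \eqref{EQ:taylor}, the coefficient of $x^iy^l$ with $i+l=k$ is
\[
(-1)^k\frac{j!\,(a+i)!\,(b+l)!}{(j-k)!\,(i!\,l!)^2}.\qedhere
\]
\end{proof}

For $\theta\in\PP_{p+1}(T)$ we have $\theta-\pi_T\theta\in\OO_{p+1}$, and therefore
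\begin{equation}\label{EQ:top}
|\theta-\pi_T\theta|_{\partial T}\lesssim p^{-1/2}\|\nabla\theta\|_T,\qquad\|\nabla(\theta-\pi_T\theta)\|_T\lesssim p\|\nabla\theta\|_T .
\end{equation}

\subsection{Properties of the local solver}
The next proof uses the fact that the Rellich multiplier preserves polynomial spaces. This device is familiar from spectral methods for the Helmholtz equation \cite{SW05}.

\begin{lemma}\label{LEM:local}
Let $u=\UU\mu$ and $\bar u=\pi_T^0u$. For $0\le k\le p$ and $v\in\PP_{p+1}(T)$,
\begin{gather}
|\mu-\bar u|_{\partial T}+|u-\bar u|_{\partial T}+p^{-1}\|\nabla u\|_T+(k+1)^{1/2}\|u-\pi_T^ku\|_T\lesssim a_T(\mu)^{1/2},\label{EQ:coercive}\\
a_T(\mu)\lesssim\|\nabla v\|_T^2+p^2\sum_{F\subset\partial T}|\mu-\pi_Fv|_F^2 .\label{EQ:bounded}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta=u-\pi_T\theta$, which has zero mean. Equation \eqref{EQ:theta} also holds with $(u,\mu)$ replaced by $(\pi_T\theta,\pi_F\theta)$. Subtracting and integrating by parts gives
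\begin{equation}\label{EQ:delta}
(\nabla\delta,\nabla v)_T=-(e,\partial_\nu v)_{\partial T}\qquad\forall v\in\PP_{p+1}(T).
\end{equation}
With $v=\delta$ we get $\|\nabla\delta\|_T\lesssim p|e|_{\partial T}$.

Let $\Lambda$ be a linear functional with $\Lambda(1)=0$, and let $q\in\PP_p(T)$ solve $(\nabla q,\nabla v)_T=\Lambda(v)$ for all $v\in\PP_p(T)$. Let $\boldsymbol r$ be the position vector relative to the barycenter. Then $\boldsymbol r\cdot\nabla q\in\PP_p(T)$, and the divergence theorem and \eqref{EQ:delta} yield
\[
|\nabla q|_{\partial T}^2\lesssim\frac12\int_{\partial T}|\nabla q|^2\,\boldsymbol r\cdot\nu=\Lambda(\boldsymbol r\cdot\nabla q),\qquad|\Lambda(\delta)|\lesssim|e|_{\partial T}|\nabla q|_{\partial T}.
\]
First take $\Lambda(v)=(\delta,v-\pi_T^0v)_{\partial T}$. Then $\|\nabla q\|_T\lesssim|\delta|_{\partial T}$, hence $|\nabla q|_{\partial T}\lesssim|\delta|_{\partial T}$, and so $|\delta|_{\partial T}\lesssim|e|_{\partial T}$. Next take $\Lambda(v)=(g,v)_T$ with $g=\delta-\pi_T^k\delta$. Then $\|\nabla q\|_T\lesssim\|g\|_T/(k+1)$, hence $|\nabla q|_{\partial T}^2\lesssim\|g\|_T^2/(k+1)$, and so $(k+1)^{1/2}\|g\|_T\lesssim|e|_{\partial T}$. Now \eqref{EQ:coercive} follows from $u=\delta+\pi_T\theta$, $\mu=e+\delta+\pi_F\theta$, and \eqref{EQ:top}.

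For \eqref{EQ:bounded}, the pair $(\pi_Tv,\pi_Fv)$ has $\theta=v$ and $e=0$. A pair $(0,\mu)$ has $\|\nabla\theta\|_T\lesssim p|\mu|_{\partial T}$ by \eqref{EQ:theta}, and then $|e|_{\partial T}\lesssim p|\mu|_{\partial T}$. Since $a_T^{1/2}$ is a seminorm, the claim follows.
\end{proof}

In particular,
\begin{equation}\label{EQ:ubound}
\|\UU\mu\|_T+|\UU\mu|_{\partial T}\lesssim|\mu|_{\partial T}+a_T(\mu)^{1/2}\lesssim p|\mu|_{\partial T}.
\end{equation}
From now on, a function given on one face is extended by zero to all other faces.

\begin{lemma}\label{LEM:face}
For $g\in\PP_{p+1}(F)$ and $0\le k\le p$,
\[
a_T(\pi_Fg)\lesssim\log^2p\,\|g\|_{1/2}^2,\qquad a_T(L_k)\lesssim\log p .
\]
\end{lemma}

\begin{proof}
We use two results from \cite[Sects.~6 and~7]{BCMP91}. First, $\|g\|_\infty^2\lesssim\log p\,\|g\|_{1/2}^2$. Second, if $g$ vanishes at the endpoints of $F$, it has an extension $v\in\PP_{p+1}(T)$ which vanishes on the other faces and satisfies $\|\nabla v\|_T^2\lesssim\|g\|_{1/2}^2+\log p\,\|g\|_\infty^2$.

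The polynomial $q=(1-x)p^{-2}\sum_{j<p}(2j+1)L_j$ has $q(0)=1$, $q(1)=0$, $\|q\|_\infty\le1$, and $|q|_F\le1/p$. Thus $\|q\|_{1/2}\lesssim1$ by the inverse inequality and interpolation, and $a_T(q)\lesssim1$ by \eqref{EQ:bounded}. We subtract $g(0)q(x)+g(1)q(1-x)$ from $g$, extend the remainder, and apply \eqref{EQ:bounded} to obtain
\[
a_T(\pi_Fg)\lesssim\|g\|_{1/2}^2+\log p\,\|g\|_\infty^2 .
\]
It remains to show $\|L_k\|_{1/2}^2\lesssim\log p$. Let $Q(s,t)=(P_k(s)-P_k(t))/(s-t)$ and $W(t)=\int_{-1}^1Q(s,t)\,ds\in\PP_{k-1}$. Integration by parts in $t$ produces nonpositive boundary terms, so that
\[
\int_{-1}^1\!\int_{-1}^1Q^2\le2\int_{-1}^1P_k'W=4W(1)=4\int_{-1}^1\frac{1-P_k(s)}{1-s}\,ds .
\]
The last integrand is at most $\min\{k^2,2/(1-s)\}$.
\end{proof}

\subsection{A skeletal function of low energy}
Let $T$ be normalized and let $\mu$ be supported on $F$. Then \eqref{EQ:theta} reads
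\begin{equation}\label{EQ:thetaxy}
\Im w\,(\nabla\theta,\nabla v)_T=-\iint u\,(\partial_y-w\partial_x)(\partial_y-\bar w\partial_x)v-\mean{\mu\,(\partial_y-\Re w\,\partial_x)v}_F .
\end{equation}
For $\psi\in\OO_p$ and a face $X$, let $E_X=\mean{(\mu-u)\psi}_X$. Since $\nabla u$ is orthogonal to $\psi$,
\begin{equation}\label{EQ:G}
\GG_x:=-\iint u\,\partial_x\psi=E_H-E_G,\qquad\GG_y:=-\iint u\,\partial_y\psi-\mean{\mu\psi}_F=E_H-E_F .
\end{equation}

Let $K_1\ge1$ and the even integer $K_2\ge2$ be constants, to be fixed in Section~\ref{SEC:setup}, and set
\[
N=\lceil K_1\log^2p\rceil,\qquad m=K_2N .
\]
We define $\mu_*\in\PP_p(F)$ by
\begin{equation}\label{EQ:mustar}
\mean{\mu_*q}_F=q^{(m)}(0)\qquad\forall q\in\PP_p(F).
\end{equation}
Explicitly,
\[
\mu_*=\sum_{k=m}^pd_kL_k,\qquad d_k=\frac{2k+1}{m!}\prod_{j=1-m}^m(k+j).
\]
With $s=m(p-k)/p$, the product formula shows that
\begin{equation}\label{EQ:dk}
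\frac{d_k}{2k+1}\le\frac{d_p}{2p+1}\,e^{-s},\qquad\frac{d_k}{d_p}=e^{-2s}+o(1)\quad\text{uniformly for bounded }s .
\end{equation}
Consequently, with $\gamma=\kappa_{p,m}/m!$,
\begin{equation}\label{EQ:munorm}
|\mu_*|_F\simeq d_p\,m^{-1/2}\simeq|\gamma|\,m^{-1/2}.
\end{equation}

\begin{lemma}\label{LEM:soft}
If the angle of $T$ opposite $F$ is acute, then $a_T(\mu_*)\lesssim|\mu_*|_F^2$.
\end{lemma}

\begin{proof}
The hypothesis means $|w-\frac12|>\frac12$. Fix a circle $\mathcal C$ with center $\frac12$ and radius strictly between $\frac12$ and $\min\{1,|w-\frac12|\}$. For a polynomial $P(\zeta)=\sum_l\alpha_l\zeta^l$ of degree $O(\log p)$, write $P_{[k]}=\sum_l\alpha_l\partial_x^{k-l}\partial_y^l$. We claim that, for $k\in\{m,m+1\}$,
\begin{equation}\label{EQ:symbol}
|P_{[k]}\psi(0)|\lesssim\frac{|\kappa_{j,k}|}{k!}\,m^{-1/2}\max_{\mathcal C}|P|\;|\psi|_H\qquad\forall\psi\in\OO_j .
\end{equation}
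By \eqref{EQ:taylor}, $P_{[k]}\psi(0)=(\kappa_{j,k}/k!)\int_0^1\psi(1-s,s)\,b(s)\,ds$, where
\[
b(s)=\sum_l\alpha_l\binom kl(1-s)^{k-l}s^l=\frac1{2\pi i}\oint P(\zeta)\Bigl(1-s+\frac s\zeta\Bigr)^k\frac{d\zeta}\zeta
\]
for any circle enclosing $0$. On $\mathcal C$ we have $\Re(1/\zeta)<1$. Hence there is $s_0>0$ such that $|1-s+s/\zeta|\le e^{-cs}$ on $\mathcal C$ for $s\le s_0$. For $s\ge s_0$, we integrate over $|\zeta|=2$ instead. There $|1-s+s/\zeta|\le e^{-s/2}$ and $|P|\le5^{\deg P}\max_{\mathcal C}|P|$. Since $\deg P=o(m)$, we get $|b(s)|\lesssim e^{-cms}\max_{\mathcal C}|P|$ in both cases. This proves \eqref{EQ:symbol}.

Let $R$ be a Taylor polynomial at $\frac12$ of $(\zeta-\Re w)/((\zeta-w)(\zeta-\bar w))$. It has real coefficients. The poles lie outside $\mathcal C$, so a degree $O(\log p)$ suffices for
\[
\max_{\mathcal C}|R|\lesssim1,\qquad\max_{\mathcal C}|Q|\le p^{-3},\qquad Q(\zeta):=R(\zeta)(\zeta-w)(\zeta-\bar w)-(\zeta-\Re w).
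\]
We construct a competitor $u$ in \eqref{EQ:energy}. Its component in $\PP_{p-1}(T)$ is defined by
\[
\iint uq=-R_{[m-1]}q(0)\qquad\forall q\in\PP_{p-1}(T).
\]
Its component in $\OO_p$ is chosen such that $E_F+E_G+E_H=0$ for all $\psi\in\OO_p$, which is possible by \eqref{EQ:iso}.

By \eqref{EQ:thetaxy} and \eqref{EQ:mustar}, $\Im w\,\|\nabla\theta\|_T^2=Q_{[m+1]}\theta(0)$. Write $\theta=\sum_j\theta_j$ with $\theta_j\in\OO_j$. As $|\kappa_{j,m+1}|\lesssim p^2|\kappa_{p,m}|$ for $j\le p+1$, the relations \eqref{EQ:symbol}, \eqref{EQ:iso}, and \eqref{EQ:munorm} give
\[
\|\nabla\theta\|_T^2\lesssim p^{-1}|\mu_*|_F\sum_{j=1}^{p+1}j^{1/2}\|\theta_j\|_T\lesssim|\mu_*|_F\|\nabla\theta\|_T .
\]
Moreover, $\GG_x=R_{[m]}\psi(0)$ and $\GG_y=(\zeta R-1)_{[m]}\psi(0)$ are $O(|\mu_*|_F|\psi|_H)$ by \eqref{EQ:symbol}. By \eqref{EQ:G} and $E_F+E_G+E_H=0$, so is each $E_X$. Lemma~\ref{LEM:orth} now shows that $|\mu_*-u|_{\partial T}\lesssim|\mu_*|_F$, and \eqref{EQ:top} gives $|e|_{\partial T}\lesssim|\mu_*|_F$.
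\end{proof}

\subsection{Lower bounds for the energy}
To bound $a_T$ from below, we test \eqref{EQ:theta} with almost harmonic polynomials. For a normalized triangle and $1/p\le\tau\le1$, define the convex sets
\[
\mathcal E=\{z:|z|+|z-1|\le\cosh\tau\},\qquad\mathcal X=\mathcal E+[0,1]\,w,\qquad\mathcal Y=[0,1]+\mathcal E w .
\]

\begin{lemma}\label{LEM:test}
Let $0\le k\le p$. Let $\Phi$ be holomorphic near $\mathcal X\cup\mathcal Y$, with $|\Phi|\lesssim e^{k\tau}$ on $\mathcal X$ and $|\Phi|\lesssim1$ on $\mathcal Y$. Then
\[
\Bigl|\int_{\partial T}\mu\,\Phi\,dz\Bigr|\lesssim a_T(\mu)^{1/2}\|\Phi\|_T+p^7e^{-(p-k)\tau/2}|\mu|_{\partial T}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the primitive of $\Phi$ with $V(0)=0$. It obeys the same bounds. Expand $V(x+wy)$ in tensor Chebyshev polynomials on $[0,1]^2$. Since $\mathcal E$ is a Bernstein ellipse, the coefficients satisfy
\[
|c_{jl}|\lesssim\min\{e^{(k-j)\tau},e^{-l\tau}\}\le e^{-(j+l-k)\tau/2}.
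\]
Let $v$ be the truncation at total degree $p$. By Markov's inequality,
\[
\|V-v\|_{C^2(T)}\lesssim\sum_{j>p}j^5e^{-(j-k)\tau/2}\lesssim p^6e^{-(p-k)\tau/2}.
\]
Insert $v$ in \eqref{EQ:theta} with $u=\UU\mu$, and use $\Delta V=0$, $\partial_\nu V\,ds=-i\Phi\,dz$, and \eqref{EQ:ubound}.
\end{proof}

\begin{lemma}\label{LEM:geometry}
There is $C_0=C_0(w)\ge2$ with the following property. Let $\varepsilon\ge C_0\tau^2$. Then $\Im z>-\varepsilon$ on $\mathcal Y$. If $z\in\mathcal X$ and $\Im z\le-\varepsilon$, then $z+i\varepsilon\in\mathcal E$ and $0<\Re z<1$. If $\Re w>0$, then $\Re z\ge-\varepsilon$ on $\mathcal X\cup\mathcal Y$.
\end{lemma}

\begin{proof}
The minimum of $\Im(yw)$ over $y\in\mathcal E$ is
\[
\tfrac12\Bigl(\Im w-\sqrt{(\Im w)^2+|w|^2\sinh^2\tau}\Bigr)\ge-C\tau^2 .
\]
The same holds for real parts if $\Re w>0$, and $\Re x\ge-\tau^2$ on $\mathcal E$. This proves the first and the last claim.

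Let $\zeta\in\mathcal E$ with $\Im\zeta\le-\varepsilon$, and let $a,b$ be the angles at $0,1$ of the triangle with vertices $0,1,\zeta$. For $d(\zeta)=|\zeta|+|\zeta-1|$ we have
\[
|\Im\zeta|\bigl(\tan\tfrac a2+\tan\tfrac b2\bigr)=d(\zeta)-1\le\tau^2,\qquad\nabla d=(\cos a-\cos b,\,-\sin a-\sin b).
\]
Thus $\tan\frac a2+\tan\frac b2\le1/C_0$, and in particular $0<\Re\zeta<1$. The ratio of the components of $\nabla d$ has modulus $|\tan\frac{a-b}2|\le1/C_0$. For large $C_0$, $d$ therefore decreases in the direction $w$. A segment in this direction which starts in $\mathcal E$ stays in $\mathcal E$ as long as its imaginary part is at most $-\varepsilon$. Hence $z\in\mathcal E$, and then also $z+i\varepsilon\in\mathcal E$.
\end{proof}

The function $\varphi(z)=2\arcsin\sqrt z$ is holomorphic off $(-\infty,0]\cup[1,\infty)$. It satisfies $\cos\varphi=1-2z$ and $\cosh\Im\varphi=|z|+|z-1|$, and $\Im\varphi$ has the sign of $\Im z$. As $|z|+|z-1|-1\ge(\Im z)^2/(2|z|)$, we have
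\begin{equation}\label{EQ:phi}
\Im\varphi(z)\gtrsim|z|^{-1/2}\Im z\quad\text{on bounded subsets of the upper half-plane.}
\end{equation}

\begin{lemma}\label{LEM:diag}
If $p/2\le k\le p-p^{9/10}$, then $a_T(L_k)\gtrsim1$.
\end{lemma}

\begin{proof}
Let $\varepsilon=p^{-7/4}$, $\tau=(\varepsilon/C_0)^{1/2}$, and $\Phi(z)=e^{i(k+1)\varphi(z+i\varepsilon)}$. By Lemma~\ref{LEM:geometry}, Lemma~\ref{LEM:test} applies with $k+1$ in place of $k$. Its remainder decays faster than any power of $p$, and $\|\Phi\|_T^2\lesssim1/p$ by \eqref{EQ:phi}. The orthogonality of the Chebyshev polynomials of the second kind gives
\[
\int_0^1L_k(x)\sin\bigl((k+1)\varphi(x)\bigr)\,dx=\frac\pi4\binom{2k}k4^{-k}\gtrsim p^{-1/2}.
\]
Since $|\varphi'(z)|=|z(1-z)|^{-1/2}$, the shift by $i\varepsilon$ changes $\int_0^1L_ke^{i(k+1)\varphi}$ by at most $\pi(k+1)\varepsilon=o(p^{-1/2})$. Hence $|\int_FL_k\Phi\,dz|\gtrsim p^{-1/2}$, and the claim follows.
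\end{proof}

\section{Analysis of the injection operators}\label{SEC:injection}

This section proves Theorem~\ref{TH:norms}.

\subsection{Upper bounds}
Let $\mu\in M_{\ell-1}$, and let $T'$ be a child of a coarse triangle $T$. Write $u_T$ and $\theta_T$ for the restrictions of $\UU\mu$ and $\Theta\mu$ to $T$.

For $i\in\{1,2\}$, apply \eqref{EQ:bounded} on $T'$ with $v=u_T$. The difference $I_\ell^i\mu-u_T$ vanishes on midlines. On half of a coarse face, it equals $\mu-u_T$ or $\frac12(u_{\widetilde T}-u_T)$, where $\widetilde T$ is the neighbor of $T$. By \eqref{EQ:coercive}, $a_{T'}(I_\ell^i\mu)$ is at most $Cp^2$ times the energy of $\mu$ on $T$ and its neighbors.

For $i=3$, the facewise projection of $\theta_T$ has energy $\lesssim a_T(\mu)$ on $T'$ by \eqref{EQ:bounded}. The remainder vanishes on midlines. On half of a coarse face $F$, it is the projection of $g=\frac12(\theta_{\widetilde T}-\theta_T)$, or of $g=-\theta_T$ if $F\subset\partial\Omega$. The trace theorem and \eqref{EQ:coercive} give $\|\theta_T-\mean{\mu}_F\|_{1/2}^2\lesssim a_T(\mu)$, and likewise for $\widetilde T$. By Lemma~\ref{LEM:face}, we obtain the previous bound with $\log^2p$ in place of $p^2$. Summation over $T'$ proves the upper bounds.

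\subsection{Setting for the lower bounds}\label{SEC:setup}
Take $T$, $F$, and $T^-$ as in \eqref{EQ:T} on level $\ell-1$, and normalize $T$ so that its angle at $0$ is acute. Then $\Re w>0$. Since $F$ is a shortest face, the non-real number
\[
\beta=\frac1{1-w}\qquad\text{satisfies}\qquad|\beta|\le1,\quad1+\Re\beta>0 .
\]
We fix $K_1=6400\,C_0$ and an even $K_2\ge12/(1+\Re\beta)$. We regard $\mu_*$ as an element of $M_{\ell-1}$ and abbreviate $|\mu_*|=|\mu_*|_F$. Lemma~\ref{LEM:soft} applies to $T$ and $T^-$. With \eqref{EQ:ubound}, it gives
\begin{equation}\label{EQ:softglobal}
\|\mu_*\|_{a_{\ell-1}}+|\UU\mu_*|_{\partial T}+|\UU\mu_*|_{\partial T^-}\lesssim|\mu_*| .
\end{equation}
It therefore suffices to prove that
\begin{equation}\label{EQ:goal}
\|I_\ell^i\mu_*\|_{a_\ell}\gtrsim\frac p{\log p}\,|\mu_*|\qquad\text{for }i\in\{1,2\}.
\end{equation}

We work on the child $T'=\frac12T$, with faces $F'$, $G'$, and $H'$. By \eqref{EQ:coercive} and the trace theorem, $|I_\ell^i\mu_*|_{\partial T'}\lesssim p|\mu_*|$. Set
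\[
\rho=N/p^2,\qquad\varepsilon=2\rho,\qquad\tau=(\rho/C_0)^{1/2},
\]
so that $p\tau\ge80\log p$. Call $\Phi$ \emph{admissible} if $z\mapsto\Phi(z/2)$ satisfies the hypotheses of Lemma~\ref{LEM:test} with $k=3p/4$. After rescaling $T'$, that lemma shows that admissible functions satisfy
\begin{equation}\label{EQ:child}
\Bigl|\int_{\partial T'}(I_\ell^i\mu_*)\,\Phi\,dz\Bigr|\lesssim\|I_\ell^i\mu_*\|_{a_\ell}\|\Phi\|_{T'}+p^{-2}|\mu_*| .
\end{equation}

\subsection{Proof of \texorpdfstring{\eqref{EQ:goal} for $I_\ell^1$}{the lower bound for the first operator}}
The fine level resolves the oscillations of $\mu_*$, and we test with a matching wave. Let $r=m^2/p^2$ and
\[
\Phi(z)=e^{ip\varphi(z+i\rho)}\,(1+z/r)^{-2}.
\]
If $2\zeta\in\mathcal E$, then $|\zeta|+|\zeta-1|\le\frac12(1+\cosh\tau)\le\cosh(3\tau/4)$. Together with Lemma~\ref{LEM:geometry} and $\rho=o(r)$, this shows that $\Phi$ is admissible. Using \eqref{EQ:phi} and polar coordinates about $-i\rho$, we find
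\begin{equation}\label{EQ:wave}
\|\Phi\|_{T'}^2\lesssim\int_0^\infty\!\int_0^{\pi/2}e^{-cp\sqrt s\,\vartheta}(1+s/r)^{-4}s\,d\vartheta\,ds\lesssim\frac{r^{3/2}}p .
\end{equation}

We recall that, for $1/k\le\vartheta\le\pi/2$ \cite[Thm.~8.21.13]{Sze75},
\[
P_k(\cos\vartheta)=\Bigl(\frac2{\pi k\sin\vartheta}\Bigr)^{1/2}\Bigl[\cos\bigl((k+\tfrac12)\vartheta-\tfrac\pi4\bigr)+O\bigl((k\vartheta)^{-1}\bigr)\Bigr].
\]
Let $t$ range over a compact subset of $(0,\infty)$. For bounded $s=m(p-k)/p$, we have $(k+\frac12)\varphi(rt)=2m\sqrt t-2s\sqrt t+o(1)$. Thus $\sum_kd_kL_k(rt)$ is a Riemann sum in $s$ with step $m/p$. By \eqref{EQ:dk}, its terms with $k\ge p/2$ are dominated and the others are negligible. Therefore, uniformly in $t$,
\[
\widetilde\mu(t):=\frac{m^{3/2}}{p\,d_p}\,\mu_*(rt)=\Re\bigl(e^{2im\sqrt t}A(t)\bigr)+o(1),\qquad A(t)=\frac{e^{-i\pi/4}}{2\sqrt\pi\,t^{1/4}(1+i\sqrt t)} .
\]
Since $p\rho/\sqrt r=1/K_2$, we also have
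\[
\Phi(rt)=e^{2im\sqrt t}\,e^{-1/(K_2\sqrt t)}(1+t)^{-2}+o(1).
\]
By \eqref{EQ:munorm}, $\widetilde\mu$ is bounded in $L^2(0,1/r)$, and $|\Phi(rt)|\le(1+t)^{-2}$. Hence very small and very large $t$ contribute uniformly little to $\int\widetilde\mu(t)\Phi(rt)\,dt$. The Riemann--Lebesgue lemma gives
\[
\int_0^{1/(2r)}\widetilde\mu(t)\Phi(rt)\,dt\longrightarrow\frac12\int_0^\infty\overline{A(t)}\,e^{-1/(K_2\sqrt t)}(1+t)^{-2}\,dt .
\]
The limit is nonzero because $\Re(e^{-i\pi/4}\overline A)>0$. By \eqref{EQ:munorm}, this means that $|\int_{F'}\mu_*\Phi\,dz|\gtrsim\sqrt r\,|\mu_*|$.

The function $I_\ell^1\mu_*$ equals $\mu_*$ on $F'$ and vanishes on $G'$. The face $H'$ contributes $O(pr^2|\mu_*|)=o(\sqrt r\,|\mu_*|)$ to the left-hand side of \eqref{EQ:child}. With \eqref{EQ:wave}, we conclude that
\[
\|I_\ell^1\mu_*\|_{a_\ell}^2\gtrsim\frac p{\sqrt r}\,|\mu_*|^2=\frac{p^2}m\,|\mu_*|^2 .
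\]
Since $m\simeq\log^2p$, this is \eqref{EQ:goal}.

\subsection{Proof of \texorpdfstring{\eqref{EQ:goal} for $I_\ell^2$}{the lower bound for the second operator}}
Here we need information on the actual minimizer $u=\UU\mu_*$ on $T$. We show that it has a large trace near the vertex on the face $G$, although $\mu_*$ vanishes there.

\begin{lemma}\label{LEM:leak}
We have $\bigl|\int_0^{1/2}u(0,y)\,e^{-y/\rho}\,dy\bigr|\gtrsim\sqrt\rho\,|\mu_*|$.
\end{lemma}

\begin{proof}
Let $g(\sigma)=\sigma^N$ and $\psi=\Psi_p[g]$.

\emph{Step 1: a test function for \eqref{EQ:thetaxy}.} On polynomials in $\sigma$, define
\[
Z_k=k+2+(\sigma-\beta)\partial_\sigma,\qquad X_k=Z_k-(1-\beta)\partial_\sigma,\qquad Y_k=Z_k+\beta\partial_\sigma .
\]
Integration by parts in the definition of $\BB_{k+1}$ shows that
\[
\partial_x\BB_{k+1}[X_kq]=\BB_k[q]=\partial_y\BB_{k+1}[Y_kq].
\]
The operator $Z_k$ has the inverse $Z_k^{-1}q(\sigma)=\int_0^1t^{k+1}q(\beta+t(\sigma-\beta))\,dt$. Multiplying out gives $X_kZ_k^{-1}Y_k=Y_kZ_k^{-1}X_k$. Hence
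\[
f=\sum_{k=0}^p\kappa_{p,k}\BB_{k+1}[X_kZ_k^{-1}Y_kg]\in\PP_{p+1}(T)
\]
satisfies $\partial_xf=\psi+\beta\chi$ and $\partial_yf=\psi-(1-\beta)\chi$, where
\[
\chi=\sum_{k=0}^p\kappa_{p,k}\BB_k[Z_k^{-1}g']=\int_0^1t\,\Psi_p[g_t](tx,ty)\,dt,\qquad g_t(\sigma)=g'(\beta+t(\sigma-\beta)).
\]
In particular,
\begin{equation}\label{EQ:dbar}
(\partial_y-w\partial_x)f=(1-w)\psi .
\end{equation}
As $|\beta|\le1$, we have $|g_t|\le N$ on $[0,1]$. Minkowski's inequality and \eqref{EQ:iso} then give $\|\nabla f\|_T\lesssim Np^{-1/2}$. By \eqref{EQ:mustar},
\[
W:=\mean{\mu_*\partial_xf}_F=\gamma\int_0^1\sigma^m\bigl(g+\beta Z_m^{-1}g'\bigr)\,d\sigma .
\]
Since $|Z_m^{-1}g'|\le N/(m+2)$ on $[0,1]$, it follows that
\begin{equation}\label{EQ:W}
|mW/\gamma-1|\le3/K_2 .
\end{equation}

\emph{Step 2: the moment $\mean{u\psi}_G$.} Let $\theta=\Theta\mu_*$ on $T$. We write $\approx$ for equality up to $O(Np^{-1/2}|\mu_*|)$, which is $o(|\gamma|/m)$ by \eqref{EQ:munorm}. Insert $v=f$ in \eqref{EQ:thetaxy}. By \eqref{EQ:dbar}, \eqref{EQ:G}, and $\|\nabla\theta\|_T\lesssim|\mu_*|$,
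\[
\GG_y-\bar w\,\GG_x\approx i\,\Im w\;\beta W .
\]
The numbers $\GG_x$ and $\GG_y$ are real, and $w\beta=\beta-1$. Therefore,
\[
\GG_x\approx\Re(\beta W),\qquad\GG_y\approx\Re\bigl((\beta-1)W\bigr).
\]
Adding a multiple of $\psi$ to $u$ does not change $\theta$. The minimality of $u$ thus gives $\sum_X\mean{e\psi}_X=0$, and so $E_F+E_G+E_H\approx0$ by \eqref{EQ:top}. By \eqref{EQ:G},
\[
3\mean{u\psi}_G=-3E_G=2\GG_x-\GG_y-(E_F+E_G+E_H)\approx\Re\bigl((1+\beta)W\bigr).
\]
Now \eqref{EQ:W} and the choice of $K_2$ imply
\begin{equation}\label{EQ:moment}
|\mean{u\psi}_G|\gtrsim|\gamma|/m\simeq N^{-1/2}|\mu_*| .
\end{equation}

\emph{Step 3: the profile of $\psi$ on $G$.} By \eqref{EQ:taylor}, for $0\le t\le1/\rho$,
\[
\widetilde\psi(t):=(-1)^p\frac{N+1}{p+1}\,\psi(0,\rho t)=\sum_{l=0}^p\frac{(-t)^l}{l!}\prod_{j=1}^l\frac{\rho\,((p+1)^2-j^2)}{N+1+j}.
\]
Each factor of the product lies in $[0,4]$ and tends to $1$ for fixed $j$. Hence $\widetilde\psi\to e^{-t}$ locally uniformly. By \eqref{EQ:iso}, $|\psi|_G^2=|\psi|_H^2=1/(2N+1)$, so $\int_0^{1/\rho}\widetilde\psi^2\to\frac12=\int_0^\infty e^{-2t}\,dt$. The extension of $\widetilde\psi$ by zero therefore converges to $e^{-t}$ in $L^2(0,\infty)$. By \eqref{EQ:moment},
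\[
\Bigl|\int_0^1u(0,y)\,\widetilde\psi(y/\rho)\,dy\Bigr|\gtrsim\sqrt\rho\,|\mu_*| .
\]
By \eqref{EQ:softglobal}, this integral differs from the one in the statement by $o(\sqrt\rho\,|\mu_*|)$.
\end{proof}

\begin{lemma}\label{LEM:dense}
Let $\Sigma=\{0<\arg z<\omega\}$ with $\omega<\pi/2$. The normal derivatives $\partial_\nu\Re V$ of finite sums $V=\sum_jc_je^{-\lambda_jz}$, with $c_j\in\mathbb C$ and $\lambda_j>0$, are dense in the real space $L^2(\partial\Sigma)$.
\end{lemma}

\begin{proof}
Let $g$ be orthogonal to all of them. Let $\hat g_0$ and $\hat g_\omega$ be the Laplace transforms of its restrictions to the two rays. Then $\int_{\partial\Sigma}ge^{-\lambda z}dz=0$, that is, $\hat g_0(\lambda)=e^{i\omega}\hat g_\omega(\lambda e^{i\omega})$ for $\lambda>0$. So $\Gamma(\lambda)=\lambda\hat g_\omega(\lambda)$ is real on both rays, and $|\Gamma(\lambda)|=O(|\lambda|^{1/2})$ uniformly on $\overline\Sigma$. By reflection, $\Gamma(\zeta^{\omega/\pi})$ extends from the upper half-plane to an entire function bounded by a multiple of $|\zeta|^{\omega/(2\pi)}$. This function vanishes, and hence $g=0$.
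\end{proof}

Let $\omega=\arg w$. Consider the function on $\partial\Sigma$ which vanishes on the real axis and equals $e^{-t}$ at the point $tw$. Choose $V$ as in Lemma~\ref{LEM:dense} such that $\partial_\nu\Re V$ is within $\eta$ of it, and set $\Phi(z)=V'(z/\rho)$. This function is bounded on $\{\Re z\ge-\rho\}$, so it is admissible by Lemma~\ref{LEM:geometry}.

The face $G$ is interior, and $\UU\mu_*$ vanishes on the triangle across $G$. Thus $I_\ell^2\mu_*=u/2$ on $G'$. On $H'$, the function $\Phi$ is exponentially small in $1/\rho$. Using \eqref{EQ:softglobal} on $F'$ and $G'$, we obtain
\[
\Re\Bigl(-i\int_{\partial T'}(I_\ell^2\mu_*)\,\Phi\,dz\Bigr)=\frac{|w|}2\int_0^{1/2}u(0,y)e^{-y/\rho}\,dy+\bigl(O(\eta)+o(1)\bigr)\sqrt\rho\,|\mu_*| .
\]
By Lemma~\ref{LEM:leak}, we can fix $\eta$, and with it $V$, independently of $p$ so that this has modulus $\gtrsim\sqrt\rho\,|\mu_*|$. Since $\|\Phi\|_{T'}\lesssim\rho$, inequality \eqref{EQ:child} gives $\|I_\ell^2\mu_*\|_{a_\ell}\gtrsim\rho^{-1/2}|\mu_*|$. This is \eqref{EQ:goal}, and Theorem~\ref{TH:norms} is proved.

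\section{Analysis of the multigrid method}\label{SEC:mg}

\subsection{Properties of the smoother}
Write $n=n_\ell$, and identify functions in $M_\ell$ with their coefficient vectors. Let $\mathbf A=\mathbf D+\mathbf L+\mathbf L^\top$ be the matrix of $a_\ell$, split into its diagonal and strictly triangular parts. As is well known,
\[
J=\Id-(\mathbf D+\mathbf L)^{-1}\mathbf A,\qquad J^*J=\Id-\mathbf N^{-1}\mathbf A,\qquad\mathbf N=(\mathbf D+\mathbf L)\mathbf D^{-1}(\mathbf D+\mathbf L^\top).
\]
The Cauchy--Schwarz inequality gives, for every ordering,
\begin{equation}\label{EQ:GS}
\|v\|_{a_\ell}^2+\|v\|_{\mathbf D}^2=2v^\top(\mathbf D+\mathbf L^\top)v\le2\|v\|_{\mathbf D}\|v\|_{\mathbf N}.
\end{equation}
The same statements hold for $JJ^*$, with $\mathbf L$ and $\mathbf L^\top$ exchanged. Furthermore, $S^*S=(J^*J)^n$, and $SS^*$ is $(J^*J)^n$ or $(JJ^*)^n$.

\begin{lemma}\label{LEM:D}
For all $v\in M_\ell$, and for $\mu_*$ as in Section~\ref{SEC:setup} and $i\in\{1,2\}$,
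\[
\|v\|_{\mathbf D}^2\lesssim(p+4^\ell)\log p\,\|v\|_{a_\ell}^2,\qquad\|I_\ell^i\mu_*\|_{\mathbf D}^2\lesssim p\log p\,|\mu_*|^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:face} and $|L_k|_F^2=1/(2k+1)$,
\begin{equation}\label{EQ:Dk}
\|v\|_{\mathbf D}^2\lesssim(k+1)\log p\sum_F|v|_F^2\qquad\text{if $v$ has facewise degree at most $k$.}
\end{equation}
By \eqref{EQ:coercive}, $\sum_F|v-\mean{v}_F|_F^2\lesssim\|v\|_{a_\ell}^2$. The same estimate bounds the broken $H^1$-seminorm of the Crouzeix--Raviart function with face means $\mean{v}_F$ by $C\|v\|_{a_\ell}$. The Poincar\'e inequality for such functions \cite{Bre03} gives $\sum_F\mean{v}_F^2\lesssim4^\ell\|v\|_{a_\ell}^2$. The first claim follows from \eqref{EQ:Dk} with $k=p$ and $k=0$.

The function $I_\ell^i\mu_*$ is supported in $\overline T\cup\overline{T^-}$. Halves of coarse faces are handled by \eqref{EQ:softglobal} and \eqref{EQ:Dk}. On a midline $X$ of $T$, we have
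\[
|q|_X^2\lesssim(k+1)\|q\|_T^2\qquad\forall q\in\PP_k(T).
\]
To see this, note that $(2j+1)P_j(0)^2\lesssim1$. Hence $q(\frac12)^2\lesssim(k+1)\int_{1/4}^{3/4}q^2$ for univariate $q\in\PP_k$, and we apply this on the segments that join a vertex to the opposite face. Now split
\[
u=\UU\mu_*=\pi_T^0u+\sum_{1\le2^j\le p}u_j,\qquad u_j=\bigl(\pi_T^{2^{j+1}-1}-\pi_T^{2^j-1}\bigr)u .
\]
By \eqref{EQ:coercive} and \eqref{EQ:softglobal}, $|\pi_T^0u|\lesssim|\mu_*|$ and $\|u_j\|_T\lesssim2^{-j/2}|\mu_*|$. Therefore $|u_j|_X\lesssim|\mu_*|$. By \eqref{EQ:Dk}, the $\mathbf D$-norm of $u_{j|X}$ is $\lesssim(2^j\log p)^{1/2}|\mu_*|$. We sum over $j$ and argue in the same way on $T^-$.
\end{proof}

\subsection{Proof of Theorem~\ref{TH:div}}
Let $v=I_\ell^i\mu_*$, and choose the version of $\mathbf N$ for which $SS^*=(\Id-\mathbf N^{-1}\mathbf A)^n$. Split $v=v_s+v_f$ orthogonally with respect to $a_\ell$, where $v_s$ belongs to the eigenvalues of $\mathbf N^{-1}\mathbf A$ up to $1/(2n)$ and $v_f$ to the others. Then
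\[
\|v_s\|_{a_\ell}^2\le2\|S^*v\|_{a_\ell}^2\lesssim\|S^*I_\ell^i\|^2|\mu_*|^2,\qquad\|v_f\|_{\mathbf N}^2\le2n\|v_f\|_{a_\ell}^2 .
\]
The second inequality and \eqref{EQ:GS} yield
\[
\|v_f\|_{a_\ell}^2\le8n\|v_f\|_{\mathbf D}^2\le16n\bigl(\|v\|_{\mathbf D}^2+\|v_s\|_{\mathbf D}^2\bigr).
\]
Combining this with \eqref{EQ:goal} and Lemma~\ref{LEM:D}, we arrive at
\[
\frac{p^2}{\log^2p}\,|\mu_*|^2\lesssim\|v_s\|_{a_\ell}^2+\|v_f\|_{a_\ell}^2\lesssim n(p+4^\ell)\log p\,\bigl(1+\|S^*I_\ell^i\|^2\bigr)|\mu_*|^2 .
\]
Finally, \eqref{EQ:cycle} shows that $\lambda_{\max}(B_\ell A_\ell)\ge\lambda_{\min}(B_{\ell-1}A_{\ell-1})\|S^*I_\ell^i\|^2$. \qed

\subsection{Proof of Theorem~\ref{TH:stall}}
Let $I=I_\ell^3$ and $\lambda=\lambda_{\max}(B_{\ell-1}A_{\ell-1})$. By \eqref{EQ:cycle},
\begin{equation}\label{EQ:rayleigh}
a_\ell(B_\ell A_\ell\xi,\xi)\le\|\xi\|_{a_\ell}^2-\|S\xi\|_{a_\ell}^2+\lambda\|I^*S\xi\|_{a_{\ell-1}}^2\qquad\forall\xi\in M_\ell .
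\end{equation}
Thus $\lambda_{\max}(B_\ell A_\ell)\le\max\{1,\lambda\|I\|^2\}$, and the first claim follows from Theorem~\ref{TH:norms} by induction.

For the second claim, we take $F$ and $\mu_*$ as in Section~\ref{SEC:setup}, but on level $\ell$. Let
\[
f=\sum_{p/2\le k\le p-p^{9/10}}d_kL_k,
\]
and define $\xi\in M_\ell$ by $a_\ell(\xi,v)=\mean{fv}_F$ for all $v\in M_\ell$. By \eqref{EQ:dk}, $|f|_F\simeq|\mu_*|_F$. Testing with $\mu_*$ and using Lemma~\ref{LEM:soft}, we get
\begin{equation}\label{EQ:xi}
\|\xi\|_{a_\ell}\ge|f|_F^2/\|\mu_*\|_{a_\ell}\gtrsim|f|_F .
\end{equation}
We show that neither the smoother nor the coarse level reduces $\xi$ much.

Let $\mathbf f=\mathbf A\xi$. Its nonzero entries are $d_k/(2k+1)$, so Lemma~\ref{LEM:diag} gives
\[
\Xi:=\mathbf f^\top\mathbf D^{-1}\mathbf f\lesssim|f|_F^2/p .
\]
By \eqref{EQ:GS}, $\mathbf N\ge\mathbf D/4$. As $0\le J^*J\le\Id$, we have for every $j\ge0$
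\[
\|\xi-(J^*J)^j\xi\|_{a_\ell}^2\le a_\ell\bigl(\xi-(J^*J)^j\xi,\xi\bigr)\le j\,\mathbf f^\top\mathbf N^{-1}\mathbf f\le4j\,\Xi .
\]
For $v=\xi-J\xi=(\mathbf D+\mathbf L)^{-1}\mathbf f$, the identity in \eqref{EQ:GS} gives $\|v\|_{a_\ell}^2=2\mathbf f^\top v-\|v\|_{\mathbf D}^2\le\Xi$. Since $S$ is $(J^*J)^j$ or $J(J^*J)^j$ with $j=\lfloor n/2\rfloor$, it follows that
\begin{equation}\label{EQ:slow}
\bigl(\|\xi\|_{a_\ell}^2-\|S\xi\|_{a_\ell}^2\bigr)+\|\xi-S\xi\|_{a_\ell}^2\lesssim\frac np\,|f|_F^2 .
\end{equation}
Next, $f$ is orthogonal to the polynomials of degree less than $p/2$. For $\mu\in M_{\ell-1}$, polynomial approximation on $F$ and the trace theorem give
\[
|a_\ell(\xi,I\mu)|=|\mean{f\avg{\Theta\mu}_F}_F|\lesssim p^{-1/2}|f|_F\,\|\mu\|_{a_{\ell-1}} .
\]
Hence $\|I^*\xi\|_{a_{\ell-1}}^2\lesssim|f|_F^2/p$. By \eqref{EQ:slow} and Theorem~\ref{TH:norms},
\[
\|I^*S\xi\|_{a_{\ell-1}}^2\le2\|I^*\xi\|_{a_{\ell-1}}^2+2\|I\|^2\|\xi-S\xi\|_{a_\ell}^2\lesssim\frac{n\log^2p}p\,|f|_F^2 .
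\]
We insert this bound and \eqref{EQ:slow} in \eqref{EQ:rayleigh}, and conclude with \eqref{EQ:xi}. \qed

\section{Conclusions}
For the classical equal-order HHO method on red-refined triangulations, replacing the cell unknown by the higher-order reconstruction lowers the energy norm of the injection from almost linear to at most logarithmic in $p$. This does not make the cycle robust with pointwise Gauss--Seidel smoothing in the Legendre basis: degree-independent bounds then require an almost linear number of sweeps with each of the three operators. The norms of $I^1$ and $I^2$ are determined up to one logarithm. We have not shown that an almost linear number of sweeps is sufficient, nor decided whether $\|I^3\|$ is bounded. Divergence is proved for two levels. On deeper hierarchies, Theorem~\ref{TH:div} leaves the alternative that the cycle on the next coarser level stagnates.

\begin{thebibliography}{DDKMR24}

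\bibitem[ADR17]{ADR17}
J.~Aghili, D.~A. Di~Pietro, and B.~Ruffini.
An $hp$-hybrid high-order method for variable diffusion on general meshes.
\emph{Comput. Methods Appl. Math.} 17 (2017), 359--376.

\bibitem[ASV15]{ASV15}
P.~F. Antonietti, M.~Sarti, and M.~Verani.
Multigrid algorithms for $hp$-discontinuous Galerkin discretizations of elliptic problems.
\emph{SIAM J. Numer. Anal.} 53 (2015), 598--618.

\bibitem[BCMP91]{BCMP91}
I.~Babu\v{s}ka, A.~Craig, J.~Mandel, and J.~Pitk\"aranta.
Efficient preconditioning for the $p$-version finite element method in two dimensions.
\emph{SIAM J. Numer. Anal.} 28 (1991), 624--661.

\bibitem[BDY21]{BDY21}
S.~Badia, J.~Droniou, and L.~Yemm.
Conditioning of a Hybrid High-Order scheme on meshes with small faces.
arXiv:2109.09983, 2021.

\bibitem[BM26]{BM26}
S.~Badia and J.~Manyer.
Geometric multigrid solvers for Hybrid High-Order methods on polytopal meshes.
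arXiv:2603.00860, 2026.

\bibitem[BPX91]{BPX91}
J.~H. Bramble, J.~E. Pasciak, and J.~Xu.
The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms.
\emph{Math. Comp.} 56 (1991), 1--34.

\bibitem[Bre03]{Bre03}
S.~C. Brenner.
Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions.
\emph{SIAM J. Numer. Anal.} 41 (2003), 306--324.

\bibitem[DD20]{DD20}
D.~A. Di~Pietro and J.~Droniou.
\emph{The Hybrid High-Order Method for Polytopal Meshes}.
Springer, 2020.

\bibitem[DDKMR24]{DDKMR24}
D.~A. Di~Pietro, Z.~Dong, G.~Kanschat, P.~Matalon, and A.~Rupp.
Homogeneous multigrid for hybrid discretizations: application to HHO methods.
arXiv:2403.15858, 2024.

\bibitem[DE24]{DE24}
Z.~Dong and A.~Ern.
$hp$-error analysis of mixed-order hybrid high-order methods for elliptic problems on simplicial meshes.
arXiv:2410.02540, 2024.

\bibitem[DEL14]{DEL14}
D.~A. Di~Pietro, A.~Ern, and S.~Lemaire.
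An arbitrary-order and compact-stencil discretization of diffusion on general meshes based on local reconstruction operators.
\emph{Comput. Methods Appl. Math.} 14 (2014), 461--472.

\bibitem[DGTZ07]{DGTZ07}
H.-Y. Duan, S.-Q. Gao, R.~C.~E. Tan, and S.~Zhang.
A generalized BPX multigrid framework covering nonnested V-cycle methods.
\emph{Math. Comp.} 76 (2007), 137--152.

\bibitem[DHM+21]{DHM21}
D.~A. Di~Pietro, F.~H\"ulsemann, P.~Matalon, P.~Mycek, U.~R\"ude, and D.~Ruiz.
An $h$-multigrid method for Hybrid High-Order discretizations.
\emph{SIAM J. Sci. Comput.} 43 (2021), S839--S861.

\bibitem[LRK20]{LRK20}
P.~Lu, A.~Rupp, and G.~Kanschat.
HMG -- Homogeneous multigrid for HDG.
arXiv:2011.14018, 2020.

\bibitem[Osw97]{Osw97}
P.~Oswald.
Intergrid transfer operators and multilevel preconditioners for nonconforming discretizations.
\emph{Appl. Numer. Math.} 23 (1997), 139--158.

\bibitem[Sch98]{Sch98}
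C.~Schwab.
\emph{$p$- and $hp$-Finite Element Methods}.
Oxford University Press, 1998.

\bibitem[SW05]{SW05}
J.~Shen and L.-L. Wang.
Spectral approximation of the Helmholtz equation with high wave numbers.
\emph{SIAM J. Numer. Anal.} 43 (2005), 623--644.

\bibitem[Sze75]{Sze75}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem[Won26]{Won26}
M.~H. Wong.
The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations.
arXiv:2607.23391, 2026.

\end{thebibliography}
\end{document}
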